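\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Re{\mathbb{R}}
\def\mH{\mathcal{H}}
\def\mE{\mathcal{E}}
\def\mK{\mathcal{K}}
\def\mW{\mathcal{W}}
\def\one{\boldsymbol{1}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\eps{\varepsilon}
\def\T{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact misclassification rates of functional distance-weighted discrimination under perfect classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Gaussian populations of curves can often be separated with arbitrarily small error. We determine how fast penalized large-margin classifiers learn to do so. For the reproducing kernel distance-weighted discrimination (DWD) classifier of Sang, Kashlak and Kong, with or without scalar covariates, we obtain a limit for the misclassification error that holds uniformly along the regularization path. For every fixed DWD exponent $q$, the smallest error on the path is asymptotic to $N_n/n$, where $N_n$ is an explicit effective dimension. The cause is data piling, which DWD was designed to avoid: asymptotically $N_n$ training curves accumulate on the decision boundary itself. The support vector machine is better by a power of $n$. Its error is $n^{-1/\theta^2+o(1)}$ for an explicit $\theta\in(0,1)$, and no convex nonincreasing loss improves this exponent. We also find the exponent of DWD when $q$ is proportional to $\log n$, and the exact threshold at which it reaches that of the support vector machine.
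\end{abstract}

\section{Introduction}

In functional classification each subject contributes a curve and a class label, and the task is to predict the label of a new curve. Such problems have a feature that is absent from classical discriminant analysis. Delaigle and Hall (2012) found that two Gaussian populations of curves with a common covariance can be separated by linear rules with arbitrarily small error, once the mean difference is rough enough relative to the noise. A simple instance is a Brownian path with an upward or a downward jump added according to the class. Berrendero et al.\ (2018) identified this perfect classification with mutual singularity of the two laws, and Dai et al.\ (2017) established it for classifiers based on density ratios. The Bayes error is zero, but no continuous linear rule attains it and the classes have no positive margin. The question is then how fast the error of a fitted rule tends to zero.

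Several convergence rates are available for functional classifiers. Meister (2016) obtained logarithmic minimax rates under entropy conditions. Gadat et al.\ (2020) and Wang et al.\ (2021) obtained minimax rates for the excess risk in Gaussian models. Under perfect classification, Wakayama and Imaizumi (2024) gave an exponential bound for a kernel classifier, but their assumptions bound the curves and exclude Gaussian processes. As far as we know, the rate of a large-margin classifier in the Gaussian model of Delaigle and Hall has not been determined.

The two main large-margin methods for curves are the support vector machine (SVM; Rossi and Villa, 2006) and distance-weighted discrimination (DWD). Marron et al.\ (2007) introduced DWD because the SVM gives many training observations the same projection, a phenomenon called data piling. Wang and Zou (2018) studied a family of DWD losses with an exponent $q$. Sang, Kashlak and Kong (2021) combined these losses with a roughness penalty in a reproducing kernel Hilbert space (RKHS), allowed for scalar covariates, and drew attention to the lack of convergence rates for functional SVMs. Their oracle inequality concerns the DWD risk. It contains an additive constant, and it assumes that the class probabilities are bounded away from 0 and 1, which rules out perfect classification.

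In this article we find the error of their classifier under perfect classification, including the leading constant and the dependence on the tuning parameter. At best it is asymptotic to $N_n/n$, where $N_n$ grows at most like a power of $\log n$. We also find the limiting distribution of the smallest training margins, which has an atom of $N_n$ observations at zero. Thus DWD piles the data, and it does so on the decision boundary. The SVM with the same penalty has error $n^{-1/\theta^2+o(1)}$, where $\theta\in(0,1)$ depends on the model and the penalty. We prove that this is the best exponent among all convex nonincreasing losses, even if the loss and the tuning parameter are chosen by an oracle. Finally, we show how DWD passes from one rate to the other as $q$ grows like $\log n$.

The closest results concern losses with polynomial tails. Ji et al.\ (2020) constructed data sets on which such losses give a poor margin, and asked about the consequences for sample complexity. Our theorems answer that question in the present model. Wang et al.\ (2022) proved a separation in the opposite direction for weighted losses and imbalanced high-dimensional data. Cui et al.\ (2023) derived, partly heuristically, power laws for the SVM when the label is the sign of a linear functional of Gaussian features.

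Our main tool is the Gaussian min--max theorem of Gordon (1988), in the convex form of Thrampoulidis et al.\ (2014). Kammoun and Alouini (2020), among others, applied it to the SVM with dimension proportional to $n$. Conditioning on a distinguished direction is a familiar device in that literature, and our use of strong convexity to identify an empirical distribution follows Miolane and Montanari (2021). Here the fit is determined by a vanishing fraction of extreme observations, so the comparison has to be made on the scale of Gaussian extremes.

Section~\ref{sec-method} describes the classifiers and the model. Section~\ref{sec-theory} states the results, Section~\ref{sec-ex} works out examples, and Section~\ref{sec-end} concludes. The theorems are proved in the Appendix.

\section{Methodology}\label{sec-method}

\subsection{Penalized large-margin classifiers}

Let $Y\in\{-1,1\}$ be the label and let $W=(X,\bz)$ consist of a curve $X\in L_2[0,1]$ and scalar covariates $\bz\in\Re^p$, where $p=0$ is allowed. We observe independent copies $(w_i,y_i)$, $i=1,\ldots,n$. Let $\mH=\mH_0\oplus\mH_1$ be an RKHS with a continuous kernel, dense in $L_2[0,1]$, with $\dim\mH_0<\infty$. Let $J(\beta)$ be the squared norm of the component of $\beta$ in $\mH_1$. The standard example is the Sobolev space $\mW_2^k$ with $J(\beta)=\int(\beta^{(k)})^2$.

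For $b=(\beta,\boldsymbol\gamma)$ in $\mE=\mH\times\Re^p$, write $b(W)=\int X\beta+\bz\T\boldsymbol\gamma$ and $J(b)=J(\beta)$. Given a loss $\ell$ and $\lambda>0$, the fitted rule is the sign of $\hat f=\hat\alpha+\hat b(\cdot)$, where $(\hat\alpha,\hat b)$ is any minimizer of
\begin{equation}\label{eq-target}
n^{-1}\sum_{i=1}^n\ell[y_i\{\alpha+b(w_i)\}]+\lambda J(b).
\end{equation}
The functional DWD classifier $\hat f_{q,\lambda}$ of Sang et al.\ (2021) uses
\[
V_q(u)=\begin{cases}1-u,&u\le q/(q+1),\\[2pt] \dfrac{q^q}{(q+1)^{q+1}}\,u^{-q},&u>q/(q+1).\end{cases}
\]
The functional SVM $\hat f_{\infty,\lambda}$ uses $\ell(u)=(1-u)_+$. The misclassification error $R(\hat f)=\Pr\{Y\hat f(W)\le0\}$ is computed conditionally on the training sample.

\subsection{The Gaussian model}

We assume throughout that the classes are equally likely and that
\[
W=w_0+Y\mu+\Xi .
\]
Here $w_0$ and $\mu$ are fixed, and $\Xi$ is a centred Gaussian element of $L_2[0,1]\times\Re^p$, independent of $Y$, with an injective covariance operator. Put $m(b)=b(\mu)$ and $s^2(b)=\operatorname{var}b(\Xi)$.

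The form $s^2+J$ is an equivalent squared norm on $\mE$, and $s^2$ is positive definite with finite trace. As in Yuan and Cai (2010), the spectral theorem gives a basis $(\omega_j)$ of $\mE$ such that, for $b=\sum_jb_j\omega_j$,
\[
s^2(b)=\sum_jb_j^2,\qquad J(b)=\sum_j\rho_jb_j^2,\qquad m(b)=\sum_j\nu_jb_j,\qquad \sum_j\frac{1+\nu_j^2}{1+\rho_j}<\infty .
\]
The kernel and the covariance operator need not commute. For $\tau>0$ define
\[
F(\tau)=\sup_{b\ne0}\frac{m^2(b)}{s^2(b)+\tau J(b)}=\sum_j\frac{\nu_j^2}{1+\tau\rho_j},\qquad
N(\tau)=\sum_j\frac1{1+\tau\rho_j},\qquad
\theta(\tau)=1+\frac{\tau F'(\tau)}{F(\tau)} .
\]
The Delaigle--Hall condition for perfect classification is $F(0+)=\infty$, and $N(\tau)$ is the usual effective dimension. The supremum is attained by the penalized Fisher direction $b^\tau$ with coordinates $\nu_j/\{(1+\tau\rho_j)F(\tau)\}$. With the best intercept, this direction has error $\Phi\{-D(\tau)\}$, where $D^2(\tau)=F(\tau)/\theta(\tau)$ and $\Phi$ is the standard normal distribution function.

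\section{Theoretical properties}\label{sec-theory}

We use two conditions, of which the second implies the first.
\begin{enumerate}
\item[(C1)] $0<\liminf_{\tau\to0}\theta(\tau)\le\limsup_{\tau\to0}\theta(\tau)<1$.
\item[(C2)] $\theta(\tau)\to\theta\in(0,1)$ as $\tau\to0$.
\end{enumerate}
Both say that $F(\tau)$ diverges at a polynomial rate. Since $F$ is convex, (C2) is equivalent to regular variation of $F$ at zero with index $\theta-1$.

By the Cauchy--Schwarz inequality, $D$ is nonincreasing. Under (C1) and for large $n$, the equation
\begin{equation}\label{eq-taun}
n\,\Phi\{-D(\tau_n)\}=N(\tau_n)
\end{equation}
therefore has a unique solution, and $\tau_n\to0$. Set
\[
N_n=N(\tau_n),\qquad \chi_n=\frac{1-\theta(\tau_n)}{\theta(\tau_n)},\qquad
\lambda_n=\frac{(q+1)\tau_n\log n}{q\chi_n}\left(\frac{\chi_nN_n}{n}\right)^{(q+2)/(q+1)} .
\]
We shall see that $D^2(\tau_n)\sim2\log n$ and that $N_n\to\infty$ no faster than a power of $\log n$.

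\begin{theorem}\label{th-dwd}
Under (C1), for every fixed $q>0$,
\[
\sup_{\lambda>0}\left|\frac{N_n}{nR(\hat f_{q,\lambda})}-\left[1-\exp\left\{-(\lambda_n/\lambda)^{(q+1)/(q+2)}\right\}\right]\right|\to0
\]
in probability. In particular,
\[
\inf_{\lambda>0}R(\hat f_{q,\lambda})=\{1+o_P(1)\}\frac{N_n}{n},
\]
and a sequence $\lambda$ attains this value if and only if $\lambda/\lambda_n\to0$.
\end{theorem}

The optimal error does not depend on $q$. By uniformity, the theorem covers cross-validation and any other choice of $\lambda$ from the data. The next result describes the training curves nearest to the boundary.

\begin{theorem}\label{th-pile}
Assume (C1), fix $q>0$, and let $(\lambda_n/\lambda)^{(q+1)/(q+2)}\to c\in(0,\infty]$. Define the standardized margins
\[
U_i=2\log n\cdot\frac{y_i\hat f_{q,\lambda}(w_i)}{n^{-1}\sum_{l}y_l\hat f_{q,\lambda}(w_l)} .
\]
Then, in probability,
\[
\frac{\#\{i:U_i\le z\}}{N_n}\to\begin{cases}e^{z}/(1-e^{-c}),&z>0,\\ e^{z-c}/(1-e^{-c}),&z<0.\end{cases}
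\]
\end{theorem}

The limit jumps by exactly one at zero, for every $c$. On this scale, $\{1+o_P(1)\}N_n$ curves pile on the decision boundary. The optimal error is asymptotically the fraction of piled curves, which recalls the leave-one-out upper bound for the SVM in terms of its support vectors (Vapnik, 1998). The SVM itself does much better.

\begin{theorem}\label{th-svm}
Assume (C2).
\begin{enumerate}
\item[(a)] Let $\eps>0$. With probability tending to one, every minimizer of \eqref{eq-target}, for every convex nonincreasing $\ell:\Re\to\Re$ and every $\lambda>0$, has error at least $n^{-1/\theta^2-\eps}$.
\item[(b)] Uniformly in $0<\lambda\le n^{-2}$, we have $R(\hat f_{\infty,\lambda})=n^{-1/\theta^2+o_P(1)}$.
\item[(c)] For $\ell(u)=(1-u)^2$ and $\lambda=n^{-1/4}$, there is $\eps_0>0$ such that the error is at most $\exp(-n^{\eps_0})$ with probability tending to one.
\end{enumerate}
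\end{theorem}

Part (a) includes the logistic and exponential losses. Part (c) is elementary and is not claimed to be sharp. It shows that the polynomial barrier in (a) comes from the monotonicity of the loss.

To connect Theorems~\ref{th-dwd} and~\ref{th-svm}, let $q$ grow with $n$. For $\kappa>0$, let $\sigma_\kappa$ maximize the strictly concave function
\[
\Gamma_\kappa(\sigma)=\min_{0\le\xi\le1}e^{\xi^2/\kappa}(\sigma^\theta-\xi\sigma),\qquad\sigma\ge0,
\]
and put $E(\kappa)=\sigma_\kappa^{2\theta-2}$.

\begin{theorem}\label{th-q}
Assume (C2).
\begin{enumerate}
\item[(a)] If $1\le q_n=o(\log n)$, then $\inf_{0<q\le q_n}\inf_{\lambda>0}R(\hat f_{q,\lambda})=n^{-1+o_P(1)}$.
\item[(b)] If $q_n/\log n\to\kappa\in(0,\infty)$, then $\inf_{\lambda>0}R(\hat f_{q_n,\lambda})=n^{-E(\kappa)+o_P(1)}$.
\item[(c)] We have $1<E(\kappa)\le1/\theta^2$ and $E(0+)=1$. Moreover, $E(\kappa)=1/\theta^2$ if and only if
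\[
\kappa\ge\kappa_*:=\sup_{0\le\xi<1}\frac{1-\xi^2}{\log\{(1-\theta\xi)/(1-\theta)\}},
\]
and $\kappa_*$ is finite.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec-ex}

Suppose that $\rho_j\asymp j^r$ and $\sum_{l\le j}\nu_l^2\asymp j^{r'}$ for large $j$, where $0<r'<r$. Summation over geometric blocks shows that $F$, $F+\tau F'$ and $-\tau F'$ are all of order $\tau^{-r'/r}$, and that $N(\tau)\asymp\tau^{-1/r}$. Thus (C1) holds, and the optimal DWD error is of order $(\log n)^{1/r'}/n$. If the two sequences are asymptotic to constant multiples of these powers, then (C2) holds with $\theta=1-r'/r$, and the SVM exponent is $\{r/(r-r')\}^2$.

For the example in the Introduction, the constants are explicit.

\begin{corollary}
Let $X(t)$ be a standard Brownian motion plus $Y\Delta\,1\{t\ge t_0\}$, where $\Delta>0$ and $0<t_0<1$. Take $p=0$, $\mH=\mW_2^k$ and $J(\beta)=\int(\beta^{(k)})^2$ with $k\ge1$. For every fixed $q>0$,
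\[
\inf_{\lambda>0}R(\hat f_{q,\lambda})=\{1+o_P(1)\}\frac{2k+1}{k+1}\,\frac{\log n}{\Delta^2n},
\qquad
R(\hat f_{\infty,n^{-2}})=n^{-\{(2k+2)/(2k+1)\}^2+o_P(1)} .
\]
\end{corollary}

\begin{proof}
Put $\psi(t)=\int_t^1\beta$ and $r=2k+2$. Then $s^2=\int\psi^2$, $J=\int(\psi^{(k+1)})^2$ and $m=\Delta\psi(t_0)$. Weyl's law gives $\rho_j\sim(\pi j)^r$, so $N(\tau)\sim C_r\tau^{-1/r}$ with $C_r=\pi^{-1}\int_0^\infty(1+\omega^r)^{-1}d\omega$.

After a dilation about $t_0$, the quantity $\tau^{1/r}F(\tau)/\Delta^2$ is the supremum of $\psi(0)^2/\int\{\psi^2+(\psi^{(k+1)})^2\}$ on an interval that increases to $\Re$. On $\Re$ this supremum equals $C_r$, by Fourier transformation. Compactly supported functions give the matching lower limit, and local weak compactness gives the upper limit. Hence $F\sim\Delta^2N$ and $\theta=1-1/r$. Since $F(\tau_n)\sim2\theta\log n$, Theorems~\ref{th-dwd} and~\ref{th-svm} give the result.
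\end{proof}

With the penalty $k=2$ used in the computations of Sang et al.\ (2021), the DWD error is asymptotic to $5\log n/(3\Delta^2n)$, whereas the SVM error is $n^{-36/25+o_P(1)}$. A penalty of higher order makes both worse.

\section{Conclusion}\label{sec-end}

Under perfect classification, functional DWD pays for each effective dimension with one training curve on the decision boundary and with $1/n$ in error. No choice of $\lambda$ and no fixed choice of $q$ removes this cost. The SVM has the best exponent among convex nonincreasing losses, and DWD shares it when $q\sim\kappa\log n$ with $\kappa\ge\kappa_*$. This suggests that the grid of values of $q$ should grow with the sample size.

The results hold in probability, for balanced Gaussian classes with a common covariance. The small parameters in the proofs are $1/\log n$ and $1/N_n$, so convergence may be slow, and the theorems do not rank the methods at moderate sample sizes. For the SVM we have found the exponent but not the subpolynomial factor. That factor and the extension to non-Gaussian curves remain open.

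\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018) On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Am. Statist. Ass.}, 113, 1210--1218.
\item Cui, H., Loureiro, B., Krzakala, F. and Zdeborov\'a, L. (2023) Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655.
\item Dai, X., M\"uller, H.-G. and Yao, F. (2017) Optimal Bayes classifiers for functional data and density ratios. \emph{Biometrika}, 104, 545--560.
\item Delaigle, A. and Hall, P. (2012) Achieving near perfect classification for functional data. \emph{J. R. Statist. Soc.} B, 74, 267--286.
\item Gadat, S., Gerchinovitz, S. and Marteau, C. (2020) Optimal functional supervised classification with separation condition. \emph{Bernoulli}, 26, 1797--1831.
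\item Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\Re^n$. \emph{Lect. Notes Math.}, 1317, 84--106.
\item Ji, Z., Dud\'ik, M., Schapire, R. E. and Telgarsky, M. (2020) Gradient descent follows the regularization path for general losses. \emph{Conf. Learning Theory}. arXiv:2006.11226.
\item Kammoun, A. and Alouini, M.-S. (2020) On the precise error analysis of support vector machines. arXiv:2003.12972.
\item Marron, J. S., Todd, M. J. and Ahn, J. (2007) Distance-weighted discrimination. \emph{J. Am. Statist. Ass.}, 102, 1267--1271.
\item Meister, A. (2016) Optimal classification and nonparametric regression for functional data. \emph{Bernoulli}, 22, 1729--1744.
\item Miolane, L. and Montanari, A. (2021) The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49, 2313--2335.
\item Rossi, F. and Villa, N. (2006) Support vector machine for functional data classification. \emph{Neurocomputing}, 69, 730--742.
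\item Sang, P., Kashlak, A. B. and Kong, L. (2021) A reproducing kernel Hilbert space framework for functional classification. arXiv:2103.04504.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014) The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\item Vapnik, V. (1998) \emph{Statistical Learning Theory}. New York: Wiley.
\item Wakayama, T. and Imaizumi, M. (2024) Fast convergence on perfect classification for functional data. \emph{Statist. Sin.}, 34, 1801--1819.
\item Wang, B. and Zou, H. (2018) Another look at distance-weighted discrimination. \emph{J. R. Statist. Soc.} B, 80, 177--198.
\item Wang, K. A., Chatterji, N. S., Haque, S. and Hashimoto, T. (2022) Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.
\item Wang, S., Shang, Z., Cao, G. and Liu, J. S. (2021) Optimal classification for functional data. arXiv:2103.00569.
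\item Yuan, M. and Cai, T. T. (2010) A reproducing kernel Hilbert space approach to functional linear regression. \emph{Ann. Statist.}, 38, 3412--3444.
\end{list}}

\section*{Appendix}

\subsection*{A.1: Preliminary lemmas}

We write ``whp'' for ``with probability tending to one'', $u_-=\max(-u,0)$, and $\bar u$ for the average of the coordinates of $u\in\Re^n$. Remainder terms are uniform over the sets indicated. We identify $b$ with $(b_j)$ and use $\ip\cdot\cdot$ and $\|\cdot\|$ for the $\ell_2$ inner product and norm, so that $s=\|b\|$.

Put $a=\alpha+b(w_0)$ and $G_{ij}=y_i\omega_j(\Xi_i)$. The $G_{ij}$ are independent standard normal variables, independent of $\by=(y_i)$. The vector of training margins and the error are
\[
u(a,b)=m\one+a\by+Gb,\qquad R=\tfrac12\Phi\{-(m+a)/s\}+\tfrac12\Phi\{-(m-a)/s\}.
\]
Since $\Phi$ is convex on $(-\infty,0]$,
\begin{equation}\label{eq-R}
R<1/4\quad\Longrightarrow\quad m>|a|,\quad \Phi(-m/s)\le R,\quad \Phi\{-(m-|a|)/s\}\le2R .
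\end{equation}
The vectors $(y_i,(\nu_j+G_{ij})_{j:\rho_j=0})$ have fixed dimension, and whp the origin is interior to their convex hull. On this event \eqref{eq-target} is coercive for the DWD and hinge losses, so minimizers exist. On the same event, all margins can tend to infinity only if $J(b)\to\infty$.

Assume (C1) and abbreviate $\tau=\tau_n$, $N=N_n$, $\chi=\chi_n$, $t=D(\tau_n)$, $b^0=b^{\tau_n}$ and $J_n=J(b^0)$. Then $\chi$ is bounded away from zero and infinity, and
\[
m(b^0)=1,\qquad\|b^0\|=1/t,\qquad \tau J_n=\chi/t^2,\qquad F(\tau)=t^2/(1+\chi).
\]
By (C1), $\tau^{-\eps_0}\le F(\tau)\le\tau^{\eps_0-1}$ for some $\eps_0>0$ and large $n$. Also $N\le N(1)/\tau$, and \eqref{eq-taun} gives $t^2\le2\log n$. Hence $1/\tau$, $N$ and $J_n$ tend to infinity and are bounded by powers of $\log n$, and $t^2\sim2\log n$.

Let $\|b\|_\tau^2=\|b\|^2+\tau J(b)$. The vector $e=b-m(b)b^0$ is orthogonal to $b^0$ in this norm, so $\|b\|_\tau^2=m^2/F(\tau)+\|e\|_\tau^2$. Therefore
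\begin{equation}\label{eq-key}
J(b)\le J_n\quad\Longleftrightarrow\quad\chi(m^2-1)+t^2\|e\|_\tau^2\le t^2s^2-m^2 .
\end{equation}

Let $e_0\in\mE$ be nonrandom, with $\|e_0\|=1$ or $e_0=0$, and put $\Pi b=b-\ip b{e_0}e_0$. Let $g^0,g\in\Re^n$ and $h=(h_j)_{j\ge1}$ consist of independent standard normal variables, independent of $\by$. Define
\[
\tilde u(a,b)=m\one+a\by+\ip b{e_0}g^0+\|\Pi b\|\,g .
\]
Call a triple $(a,b,u)$ \emph{realized} if $u=u(a,b)$, and \emph{admissible} if $\|u-\tilde u(a,b)\|\le\ip h{\Pi b}$. By Chebyshev's inequality,
\begin{equation}\label{eq-h}
\sup_{\|b\|_\tau\le1}\ip hb^2=\sum_j\frac{h_j^2}{1+\tau\rho_j}=\{1+o_P(1)\}N .
\end{equation}

\begin{lemma}\label{lem-gordon}
Let $\mK\subset\Re\times\ell_2\times\Re^n$ be a closed set, possibly depending on $\by$, on which $|a|$, $\|b\|_\tau$ and $\|u\|$ are bounded. Then
\[
\Pr(\mK\text{ contains a realized triple})\le2\Pr(\mK\text{ contains an admissible triple}).
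\]
If $\mK$ is convex, then also
\[
\Pr(\mK\text{ contains no realized triple})\le2\Pr(\mK\text{ contains no admissible triple}).
\]
\end{lemma}

\begin{proof}
We use Theorem II.1 and display (21) of Thrampoulidis et al.\ (2014). Let $S_1,S_2$ be compact subsets of Euclidean spaces, let $\psi$ be continuous, and let $G,g,h$ be standard Gaussian arrays of matching sizes. Put
\[
Z=\min_{\zeta\in S_1}\max_{w\in S_2}\{w\T G\zeta+\psi(\zeta,w)\},\qquad
Z'=\min_{\zeta\in S_1}\max_{w\in S_2}\{\|\zeta\|g\T w-\|w\|h\T\zeta+\psi(\zeta,w)\}.
\]
Then $\Pr(Z<r)\le2\Pr(Z'\le r)$ for all $r$. If both sets are convex and $\psi$ is convex--concave, then also $\Pr(Z>r)\le2\Pr(Z'\ge r)$.

Condition on $\by$ and on $g^0=Ge_0$, which are independent of $G\Pi$. Balls of $\|\cdot\|_\tau$ are compact in $\ell_2$, and the series defining $m(b)$, $Gb$ and $\ip hb$ converge uniformly on them almost surely. The image $\mK'$ of $\mK$ under the linear map
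\[
(a,b,u)\mapsto(b',v)=(\Pi b,\ u-m\one-a\by-\ip b{e_0}g^0)
\]
is therefore compact. Apply the theorem with $\zeta=(b'_1,\ldots,b'_d,v/d)$, $\|w\|\le1$ and $\psi=-w\T v$. As $d\to\infty$, the two values converge in distribution to
\[
\min_{\mK'}\|Gb'-v\|\qquad\text{and}\qquad\min_{\mK'}\bigl(\bigl\|\,\|b'\|g-v\bigr\|-\ip h{b'}\bigr)_+ .
\]
These vanish exactly when $\mK$ contains a realized triple and an admissible triple, respectively. Let $d\to\infty$ and then $r\downarrow0$.
\end{proof}

\begin{lemma}\label{lem-unif}
Fix $k\ge2$, $\xi\in[0,1)$ and $\eps>0$. Whp $|\bar y|\le n^{-1/3}$ and, for all $b\in\mE$:
\begin{enumerate}
\item[(a)] $n^{-1}\sum_i|(Gb)_i|^k\le C_k\|b\|_\tau^k$;
\item[(b)] $n^{-1}|\one\T Gb|+n^{-1}|\by\T Gb|+\bigl|n^{-1/2}\|Gb\|-\|b\|\bigr|\le n^{-1/3}\|b\|_\tau$;
\item[(c)] each class has at least $n^{1-\xi^2-\eps}$ indices with $(Gb)_i\le-\xi t\|b\|+\|b\|_\tau$.
\end{enumerate}
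Part (b) also holds with $n^{-1/4}$ in place of $\tau$.
\end{lemma}

\begin{proof}
By homogeneity, it suffices to treat $\|b\|_\tau\le1$ with $\|b\|_\tau$ replaced by 1 in the assertions. Whp $\|Gb\|\le n$ on this ball, because the supremum has second moment at most $nN$. Take $e_0=0$. Let $\mK$ be the closure of the set of triples $(0,b,m\one+v)$ with $\|b\|_\tau\le1$ and $\|v\|\le n$ for which an assertion fails with $v$ in place of $Gb$.

By \eqref{eq-h}, whp every admissible triple of this form satisfies $\|v-\|b\|g\|\le2\sqrt N$. The triangle inequality then gives (a) and (b) for $v$, with strict inequalities. Each class has $n^{1-\xi^2+o_P(1)}$ indices with $g_i\le-\xi t$, and at most $4N$ indices have $|v_i-\|b\|g_i|\ge1$. This gives (c) with a strict inequality. Thus whp $\mK$ contains no admissible triple, and Lemma~\ref{lem-gordon} applies. The last claim follows in the same way, since $N(n^{-1/4})=O(n^{1/4})$.
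\end{proof}

We shall use the scaling property of the DWD loss. For $\delta>0$, let $\ell_\delta(u)=u^{-q}$ on $[\delta,\infty)$, continued by its tangent line to the left of $\delta$. Then $\ell_\delta'(u)=-q\max(u,\delta)^{-q-1}$, and
\begin{equation}\label{eq-scale}
V_q(ru)=\frac{q^q}{(q+1)^{q+1}}\,r^{-q}\ell_\delta(u),\qquad\delta=\frac q{(q+1)r}.
\end{equation}
Put $L_\delta(a,b)=n^{-1}\sum_i\ell_\delta\{u_i(a,b)\}$. If a DWD solution has $J(\hat b)=r^2J_n>0$, then $(\hat a,\hat b)/r$ has the same error and minimizes $L_\delta$ over $\{J\le J_n\}$. If $J(\hat b)=0$, then $m^2\le F(1)s^2$ and the error is bounded away from zero.

\subsection*{A.2: Proof of Theorem~\ref{th-dwd}}

Take $e_0=tb^0$ and define the rescaled quantities
\[
x=\frac{nR}{N},\qquad A=\chi t^2(m-1),\qquad B=\tfrac12t^4\|e\|_\tau^2,\qquad H(u)=\frac{t^2}{N}\sum_i(u_i)_- .
\]
For fixed $M$, let $\mW_M=\{(a,b):J(b)\le J_n,\ x\le M,\ A\ge-M\}$. For $c\in(0,\infty]$, put
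\[
x_c=(1-e^{-c})^{-1},\qquad p_c(z)=z+\min(z_-,c).
\]
Lemmas~\ref{lem-upper} and~\ref{lem-lower} show that $A-cH$ is largest near $x=x_c$. Lemma~\ref{lem-loss} shows that DWD approximately maximizes this quantity.

\begin{lemma}\label{lem-window}
\begin{enumerate}
\item[(a)] If $J(b)\le J_n$ and $x\le M$, then $|a|<m\le1+O(t^{-2})$ and $\|b\|_\tau=O(1/t)$.
\item[(b)] On $\mW_M$, the quantities $a$, $m-1$, $ts-1$ and $\|e\|_\tau$ are $O(t^{-2})$, and $A+B\le\log x+o(1)$. In particular, $\mW_M$ is compact in $\Re\times\ell_2$.
\item[(c)] Let $\varphi$ be locally Lipschitz, vanish on some $[z_0,\infty)$, and satisfy $|\varphi'(z)|\le C(1+|z|)$. Uniformly on $\mW_M$,
\[
N^{-1}\sum_i\varphi(t^2\tilde u_i)=x\int\varphi(z)e^z\,dz+o_P(1).
\]
The same holds with $\tilde u_i-t^{-3}$ in place of $\tilde u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Mills' ratio and \eqref{eq-taun}, $(n/N)\Phi(-t+z/t)\to e^z$ locally uniformly, and the left side is at most $e^z$ for $z\le0$. Hence $x\le M$ and \eqref{eq-R} give $(m-|a|)/s\ge t-O(1/t)$. The right side of \eqref{eq-key} is then at most $O(m^2/t^2)$, which proves (a).

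If also $A\ge-M$, then $m=1+O(t^{-2})$, and \eqref{eq-key} gives $\|e\|_\tau=O(t^{-2})$ and $ts=1+O(t^{-2})$. Thus $m/s=t-z/t$ with $z$ bounded, and $a=O(t^{-2})$. For such $m$ and $s$, the inequality in \eqref{eq-key}, multiplied by $t^2/2$, takes the form
\begin{equation}\label{eq-budget}
A+B\le z+o(1).
\end{equation}
Since $x\ge e^z+o(1)$ by \eqref{eq-R}, this proves (b).

For (c), each $\tilde u_i$ has the law of a test margin. Hence $(n/N)\Pr(t^2\tilde u_i\le z)=xe^z+o(1)$, and the left side is $O(e^{z/2})$ for $z\le z_0$. Integration by parts shows that the normalized sum has the stated mean, up to $o(1)$, and variance $O(1/N)$.

For uniformity, note that $\|\Pi b\|=\|\Pi e\|=O(t^{-2})$ and $\ip b{e_0}=m/t+O(t^{-2})>0$. Hence $t\ip b{e_0}=t(s^2-\|\Pi b\|^2)^{1/2}=1+O(t^{-2})$. With $\zeta_i=t(t+g_i^0)$, it follows that
\[
t^2\tilde u_i=k_1+k_2y_i+k_3g_i+k_4\zeta_i,
\]
where $k_1,k_2,k_3$ are bounded and $k_4\in[1/2,2]$. As a function of these four coefficients, the normalized sum has Lipschitz constant at most
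\[
C'N^{-1}\sum_i(1+|g_i|+|\zeta_i|)^2\,1\{\zeta_i\le C'(1+|g_i|)\}.
\]
This has bounded expectation, since the density of $\zeta_i$ is at most $(2N/n)e^z$ on $\Re$. A finite net gives uniformity. Subtracting $t^{-3}$ changes $k_1$ by only $1/t$.
\end{proof}

\begin{lemma}\label{lem-upper}
Fix $M$ and $c\in(0,\infty)$. Uniformly over admissible triples with $(a,b)\in\mW_M$,
\begin{equation}\label{eq-adm}
A-cH(u)+\frac1{2N}\sum_i\{t^2u_i-p_c(t^2\tilde u_i)\}^2\le\log x-\frac x{x_c}+o_P(1).
\end{equation}
Moreover, $A-cH\{u(a,b)\}\le\log x-x/x_c+o_P(1)$ uniformly on $\mW_M$.
\end{lemma}

\begin{proof}
We have $\ip h{\Pi b}=\ip he-\ip e{e_0}\ip h{e_0}$ and $\ip h{e_0}=O_P(1)$. By \eqref{eq-h}, admissibility implies $t^4\|u-\tilde u\|^2/(2N)\le B+o_P(1)$.

The function $v\mapsto(v-z)^2/2+cv_-$ is minimized at $p_c(z)$. If $\varphi_c(z)$ is its minimum, strong convexity gives
\[
\tfrac12(v-z)^2+cv_-\ge\varphi_c(z)+\tfrac12\{v-p_c(z)\}^2 .
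\]
Here $\varphi_c=0$ on $[0,\infty)$ and $\varphi_c'(z)=-\min(z_-,c)$, so $\int\varphi_c(z)e^zdz=1-e^{-c}$. Take $v=t^2u_i$ and $z=t^2\tilde u_i$, sum over $i$ and divide by $N$. Lemma~\ref{lem-window}(b) and (c) then give \eqref{eq-adm}.

For the last claim, apply Lemma~\ref{lem-gordon} to the compact set of triples with $(a,b)\in\mW_M$, $\|u\|\le n$ and $A-cH(u)\ge\log x-x/x_c+\eps$. By Lemma~\ref{lem-unif}, whp $\|u(a,b)\|\le n$ throughout $\mW_M$.
\end{proof}

\begin{lemma}\label{lem-lower}
Fix $c\in(0,\infty]$ and $\eps\in(0,1)$, and set $\infty\cdot0=0$. Whp there is $b$ with $(0,b)\in\mW_{4x_c}$ and
\[
A-cH\{u(0,b)-t^{-3}\one\}\ge\log x_c-1-3\eps .
\]
\end{lemma}

\begin{proof}
Put $H_c=x_ce^{-c}$ and $B_c=1-cH_c\in(0,1]$. Define $m_c$ and $s_c$ by
\[
\chi t^2(m_c-1)=\log x_c-B_c-2\eps,\qquad m_c/s_c=t-(\log x_c)/t .
\]
Let $\mK$ be the compact convex set of triples $(0,b,u)$ with
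\[
J(b)\le J_n,\quad m(b)=m_c,\quad\|b\|\le s_c,\quad\|u\|\le n,\quad H(u-t^{-3}\one)\le(1+\eps)H_c .
\]
A realized triple in $\mK$ has the required properties. By Lemma~\ref{lem-gordon}, it suffices to construct an admissible triple in $\mK$ whp.

Let $\tilde h_j=h_j/(1+\tau\rho_j)$ and $e^h=\tilde h-m(\tilde h)b^0$. Since $m(\tilde h)=F(\tau)\ip h{b^0}=O_P(t)$, \eqref{eq-h} gives
\[
m(e^h)=0,\qquad\|e^h\|_\tau^2=\ip h{e^h}=\{1+o_P(1)\}N,\qquad\ip{b^0}{e^h}=O_P(1/t).
\]
Next let $d=b^{k\tau}-b^0$ for a fixed $k>1$. Then $m(d)=0$ and $\|d\|_\tau=O(1/t)$. Partial fractions give
\[
t^2\ip{b^0}{b^{k\tau}}=(1+\chi)\frac{k-F(\tau)/F(k\tau)}{k-1}.
\]
By (C1), $F(\tau)/F(k\tau)\le k^{1-\eps_0}$ for large $n$, with $\eps_0>0$ independent of $k$. We may therefore choose $k$ so that $t^2\ip{b^0}d\ge\chi/2$.

Consider
\[
b=m_cb^0+t^{-2}\{2(B_c+\eps)/N\}^{1/2}e^h+\omega d .
\]
Uniformly for $|\omega|\le1/t$,
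\[
t^2\|b\|^2=1+2\omega t^2\ip{b^0}d+O_P(t^{-1}N^{-1/2}+t^{-2}).
\]
Since $t^2s_c^2=1+O(t^{-2})$, the intermediate value theorem gives, whp, a value $\omega=o_P(1/t)$ for which $\|b\|=s_c$. Both $\|\omega d\|_\tau$ and $\ip h{\omega d}$ are then $o_P(t^{-2})$. Hence $\ip h{\Pi b}>0$ whp, and
\[
B=B_c+\eps+o_P(1),\qquad\frac{t^4\ip h{\Pi b}^2}{2N}=B_c+\eps+o_P(1).
\]
Thus $A+B=\log x_c-\eps+o_P(1)$. By the form \eqref{eq-budget} of \eqref{eq-key}, $J(b)\le J_n$ whp. Also $x\to x_c$.

Finally, set $u_i=\tilde u_i+\min\{(\tilde u_i-t^{-3})_-,c/t^2\}$. By Lemma~\ref{lem-window}(c), in probability,
\[
\frac{t^4\|u-\tilde u\|^2}{2N}\to\frac{x_c}2\int_0^\infty\min(z,c)^2e^{-z}dz=B_c,\qquad
H(u-t^{-3}\one)\to x_c\int_0^\infty(z-c)_+e^{-z}dz=H_c .
\]
When $c=\infty$, the second quantity is exactly zero. So whp $(0,b,u)$ is admissible and belongs to $\mK$.
\end{proof}

Associate with $\delta$ the number $c(\delta)=\chi N\delta^{-q-1}/n$ and the concave function
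\[
\Psi_\delta(a,b)=\frac{\chi t^2}q\left\{1+\frac{q(q+1)}{2t^2}-L_\delta(a,b)\right\}.
\]

\begin{lemma}\label{lem-loss}
Fix $M$. The following statements hold whp, with $u=u(a,b)$.
\begin{enumerate}
\item[(a)] Uniformly in $\delta\le1/2$ and $(a,b)\in\mW_M$,
\[
A-c(\delta)H(u-t^{-3}\one)-o(1)\le\Psi_\delta\le A-c(\delta)H(u)+o(1).
\]
\item[(b)] There is a constant $M'$ such that $\delta\le1/2$, $J(b)\le J_n$, $x\le M$ and $\Psi_\delta\ge-2$ imply $(a,b)\in\mW_{M'}$.
\item[(c)] For all $\delta\ge1/2$, every minimizer of $L_\delta$ over $\{J\le J_n\}$ has $x>M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P(v)=1-q(v-1)+q(q+1)(v-1)^2/2$. For $\delta\le1/2$ and all real $v$,
\begin{align*}
\ell_\delta(v)&\ge P(v)-C|v-1|^3+q\delta^{-q-1}v_-,\\
\ell_\delta(v)&\le P(v)+C|v-1|^3+Ct^{3q}|v-1|^{3q+3}+q\delta^{-q-1}(v-t^{-3})_-,
\end{align*}
where $C$ depends only on $q$. For $v\ge1/2$ this is Taylor's theorem. For $v<1/2$ it follows from
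\[
q\delta^{-q-1}v_-\le\ell_\delta(v)\le t^{3q}+q\delta^{-q-1}(v-t^{-3})_- .
\]
On $\mW_M$, Lemmas~\ref{lem-unif} and~\ref{lem-window} give
\[
\bar u=m+O(n^{-1/3}),\qquad n^{-1}\sum_i(u_i-1)^2=t^{-2}+O(t^{-3}),\qquad n^{-1}\sum_i|u_i-1|^k=O(t^{-k})
\]
for $k=3$ and $k=3q+3$. Averaging the two bounds proves (a).

If $J(b)\le J_n$ and $x\le M$, we still have $\bar u=m+O(n^{-1/3})$ by Lemma~\ref{lem-window}(a). In (b), Jensen's inequality gives $\ell_\delta(\bar u)\le L_\delta\le1+O(t^{-2})$. Hence $m\ge1-O(t^{-2})$, as required.

In (c), a minimizer with $x\le M$ would have $\bar u\le3/2$, and therefore
\[
L_\delta\ge\ell_\delta(3/2)\ge\ell_\delta(2)+\tfrac12q(4\delta)^{-q-1}.
\]
Since $F(0+)=\infty$, there is a fixed $b'$ with $m(b')=2$ and $\|b'\|\le4^{-q-2}$. For large $n$ we have $J(b')\le J_n$, and whp $n^{-1}\sum_i|(Gb')_i|\le\|b'\|$. Thus $L_\delta(0,b')\le\ell_\delta(2)+\frac14q(4\delta)^{-q-1}$, a contradiction.
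\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-dwd}]
We first show that, uniformly over $\delta>0$ and minimizers of $L_\delta$ on $\{J\le J_n\}$,
\begin{equation}\label{eq-path}
1/x=1-e^{-c(\delta)}+o_P(1).
\end{equation}
Fix small $c_0,\eps>0$. Take $M=5x_{c_0}$ and the corresponding $M'$ from Lemma~\ref{lem-loss}(b). Choose a finite grid in $[c_0,\infty]$ that contains both end points and is sufficiently fine on the scale of $e^{-c}$.

Suppose that $c=c(\delta)\ge c_0$, which implies $\delta\le1/2$ for large $n$. The quantity $A-cH$ is nonincreasing in $c$. Apply Lemma~\ref{lem-upper} at the grid point below $c$ and Lemma~\ref{lem-lower} at the grid point above it. Together with Lemma~\ref{lem-loss}(a), they show that whp, simultaneously for all such $\delta$,
\begin{enumerate}
\item[(i)] $\Psi_\delta\le\log x-x/x_c+\eps$ on $\mW_{M'}$;
\item[(ii)] the convex set $S_\delta=\{J\le J_n,\ \Psi_\delta\ge\log x_c-1-\eps\}$ contains a point with $x<M$.
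\end{enumerate}
A point of $S_\delta$ with $x\le M$ lies in $\mW_{M'}$. By (i) it satisfies $\log(x/x_c)-x/x_c+1\ge-2\eps$, and hence
\begin{equation}\label{eq-close}
|x/x_c-1|\le3\sqrt\eps .
\end{equation}
Along a segment in $S_\delta$ starting from the point in (ii), $x$ can therefore never reach $M$. By continuity, $S_\delta\subset\mW_{M'}$ and \eqref{eq-close} holds throughout $S_\delta$, in particular at all minimizers. We also obtain
\begin{equation}\label{eq-value}
\min_{J\le J_n}L_\delta=1+O(t^{-2})\quad\text{uniformly for }c(\delta)\ge c_0 .
\end{equation}

Now suppose that $c(\delta)<c_0$ and $\delta\le1/2$. The point given by Lemma~\ref{lem-lower} for $c_0$ has $\Psi_\delta\ge\log x_{c_0}-1-\eps$. A minimizer with $x\le M$ therefore lies in $\mW_{M'}$ and satisfies
\[
\log x_{c_0}-1-\eps\le\Psi_\delta\le A+o(1)\le\log x+o(1).
\]
So every minimizer has $x\ge x_{c_0}/3$. By Lemma~\ref{lem-loss}(c), this also holds for $\delta\ge1/2$. In both cases $1/x$ and $1-e^{-c(\delta)}$ are at most $3c_0$. Since $c_0$ and $\eps$ are arbitrary, \eqref{eq-path} follows.

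It remains to relate $\delta$ to $\lambda$. Let $T(r)$ be the infimum of the empirical $V_q$ risk over $\{J\le r^2J_n\}$. The function $T$ is convex, and $\hat r=\{J(\hat b)/J_n\}^{1/2}$ minimizes $T(r)+\lambda J_nr^2$. In particular, $\hat r$ is nonincreasing in $\lambda$. By \eqref{eq-scale} and \eqref{eq-value}, whp
\[
T(r)=\{1+o(1)\}\frac{q^q}{(q+1)^{q+1}}r^{-q}\quad\text{uniformly for }c(\delta)\ge c_0 .
\]
Let $r_\lambda$ be the minimizer obtained when $T$ is replaced by this leading term. The corresponding $\delta_\lambda$ satisfies $\delta_\lambda^{q+2}=2q\lambda J_n/(q+1)$. Since $J_n=\chi/(\tau t^2)$ and $t^2\sim2\log n$,
\[
c(\delta_\lambda)=\{1+o(1)\}(\lambda_n/\lambda)^{(q+1)/(q+2)} .
\]
If $c(\delta_\lambda)\ge2c_0$, compare the objective at $r_\lambda$ and at $(1\pm\eps)r_\lambda$. Convexity gives $\hat r/r_\lambda\to1$ in probability, uniformly. For larger $\lambda$, monotonicity shows that whp either $\hat r=0$ or the fitted $\delta$ has $c(\delta)\le3c_0$. Inserting these facts into \eqref{eq-path} and letting $c_0\downarrow0$ completes the proof.
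\end{proof}

\subsection*{A.3: Proof of Theorem~\ref{th-pile}}

Rescale the solution so that $J=J_n$. By the preceding proof, it lies whp in some $\mW_M$, and $c(\delta)\to c$ and $x\to x_c$ in probability. By (ii) and Lemma~\ref{lem-loss}(a), it also satisfies $A-c'H\ge\log x_c-1-o_P(1)$ for every fixed $c'\in(0,c)$.

Let $\varphi$ be a bounded Lipschitz function vanishing on $[z_0,\infty)$, where $z_0>0$. Let $\mK$ be the compact set of triples with $(a,b)\in\mW_M$, $\|u\|\le n$, $|x-x_c|\le\eps'$, $A-c'H(u)\ge\log x_c-1-\eps'$ and
\begin{equation}\label{eq-bad}
\left|N^{-1}\sum_i\varphi(t^2u_i)-x_c\int\varphi\{p_c(z)\}e^zdz\right|\ge\eps .
\end{equation}
By \eqref{eq-adm}, whp any admissible triple in $\mK$ satisfies
\[
N^{-1}\sum_i\{t^2u_i-p_{c'}(t^2\tilde u_i)\}^2\le\eta:=2\log(x_{c'}/x_c)+3\eps' .
\]
By Lemma~\ref{lem-window}(c), whp only $O(N)$ indices have $t^2\tilde u_i\le z_0+1$. Among the other indices, at most $\eta N$ have $t^2u_i\le z_0$. The Cauchy--Schwarz inequality now gives
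\[
N^{-1}\sum_i\bigl|\varphi(t^2u_i)-\varphi\{p_{c'}(t^2\tilde u_i)\}\bigr|\le C(\sqrt\eta+\eta),
\]
with $C$ independent of $c'$ and $\eps'$. For $c'$ close enough to $c$ and small $\eps'$, Lemma~\ref{lem-window}(c) applied to $\varphi\circ p_{c'}$ contradicts \eqref{eq-bad}.

By Lemma~\ref{lem-gordon}, whp $\mK$ contains no realized triple. The solution satisfies all the other conditions defining $\mK$, so whp it violates \eqref{eq-bad}. Finally, $U_i=(2\log n)u_i/\bar u$, where $\bar u\to1$ and $2\log n\sim t^2$. Approximating the indicator of $(-\infty,z]$ from above and below by Lipschitz functions proves the theorem. \qed

\subsection*{A.4: Proof of Theorem~\ref{th-svm}}

Assume (C2) and write $\sigma=t\|b\|$.

\begin{lemma}\label{lem-shape}
The following statements hold whp.
\begin{enumerate}
\item[(a)] Uniformly on $\{J\le J_n,\ \sigma\le2\}$, we have $m\le\sigma^\theta+o(1)$. For each fixed $\xi\in[0,1)$, at least $n^{1-\xi^2-o(1)}$ margins are at most $m-|a|-\xi\sigma+o(1)$.
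\item[(b)] For fixed $\sigma_0\in(0,1)$ there is a nonrandom $b[\sigma_0]$ with $J=J_n$, $\sigma\to\sigma_0$ and $m\to\sigma_0^\theta$. With $a=0$, its smallest margin is $\sigma_0^\theta-\sigma_0+o(1)$. Uniformly in $\xi\in[0,1]$, at most $n^{1-\xi^2+o(1)}$ of its margins are below $\sigma_0^\theta-\xi\sigma_0$.
\item[(c)] For fixed $\sigma_0\in(0,1]$ and $\eps>0$ there is a constant $\sigma_1<\sigma_0$ with the following property. Every rule with $R\le n^{-\sigma_0^{2\theta-2}-\eps}$ has $J>0$, and after rescaling to $J=J_n$ it has $\sigma\le\sigma_1$ and $\bar u=m+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $k>0$, (C2) gives $F(k\tau)/F(\tau)\to k^{\theta-1}$. If $J(b)\le J_n$, then
\begin{equation}\label{eq-front}
m^2\le F(k\tau)(s^2+k\tau J_n)=\{1+o(1)\}k^{\theta-1}\{\theta\sigma^2+(1-\theta)k\}.
\end{equation}
Taking $k$ close to $\sigma^2$ from a finite grid proves the first claim of (a). The second is Lemma~\ref{lem-unif}(c), applied in the class where $ay_i=-|a|$, since $\|b\|_\tau=O(1/t)$.

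For (b), take $k=\sigma_0^2$. We have $J(b^{k\tau})/J_n\to k^{-\theta}$ and $t\|b^{k\tau}\|\to k^{(1-\theta)/2}$, so a multiple of $b^{k\tau}$ has the stated limits. Its margins are independent normal variables. The remaining claims follow from the usual limit for their minimum and from Markov's inequality on a grid of values of $\xi$.

In (c), \eqref{eq-R} gives $m/\sigma\ge\sigma_0^{\theta-1}+\eps'>1$ for some $\eps'>0$. This excludes $J=0$. After rescaling, \eqref{eq-front} with $k=1$ gives $\sigma\le2$, and then (a) gives $\sigma\le\sigma_1$. The claim about $\bar u$ follows from $|a|<m$ and Lemma~\ref{lem-unif}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-svm}]
The function $\sigma^\theta-\sigma$ has its unique maximum at $\sigma_*=\theta^{1/(1-\theta)}$, and $\sigma_*^{\theta-1}=1/\theta$. Let $u^*$ be the vector of margins of $(0,b[\sigma_*])$.

(a) Suppose that a minimizer has $R\le n^{-1/\theta^2-\eps}$. Rescale it to $J=J_n$. This replaces $\ell$ by another convex nonincreasing loss and $\lambda$ by another positive number. By Lemma~\ref{lem-shape}, $\sigma\le\sigma_1<\sigma_*$ and $m\le\sigma^\theta+o(1)$. Hence there is a constant $\eps_1>0$ such that
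\begin{equation}\label{eq-dom}
m-\xi\sigma\le\sigma_*^\theta-\xi\sigma_*-\eps_1\qquad\text{for all }\xi\in[0,1].
\end{equation}

Let $\bar u_{[k]}$ be the average of the $k$ smallest coordinates of $u$, and write $k=n^{1-\xi^2}$. We claim that, uniformly in $k$,
\[
\bar u_{[k]}\le m-\xi\sigma+o(1),\qquad \bar u^*_{[k]}\ge\sigma_*^\theta-\xi\sigma_*-o(1).
\]
For small $\xi$, the first bound follows from $\bar u_{[k]}\le\bar u$. For other $\xi$, apply Lemma~\ref{lem-shape}(a) at a grid point slightly below $\xi$. For the second bound, Lemma~\ref{lem-shape}(b) shows that all $u_i^*$ are positive and that, for any fixed $\eta>0$, only $o(k)$ of them are below $\sigma_*^\theta-(\xi+\eta)\sigma_*$.

By \eqref{eq-dom}, there is a constant $\eps_2>0$ such that $v=(1-\eps_2)u^*$ satisfies $\bar v_{[k]}\ge\bar u_{[k]}$ for every $k$. We now use the classical weak majorization inequality. With both vectors in increasing order and $\ell'$ the right derivative,
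\[
\sum_i\{\ell(u_{(i)})-\ell(v_{(i)})\}\ge\sum_i\{-\ell'(v_{(i)})\}(v_{(i)}-u_{(i)})\ge0 .
\]
The last step is summation by parts, since the weights are nonnegative and nonincreasing. Thus $(0,(1-\eps_2)b[\sigma_*])$ has no larger loss and a strictly smaller penalty, a contradiction. None of the events used depends on $\ell$ or $\lambda$.

(b) Let $\gamma_n=\min_iu_i^*=\sigma_*^\theta-\sigma_*+o_P(1)$. The SVM objective at $(0,b[\sigma_*]/\gamma_n)$ is $\lambda J_n/\gamma_n^2$. The solution therefore has $J\le J_n/\gamma_n^2$, and all its margins are at least $1-n\lambda J_n/\gamma_n^2=1-o_P(1)$.

Multiply the solution by $\gamma_n$ and join it to $(0,b[\sigma_*])$ by a segment. On this segment $J\le J_n$, and all margins are at least $\gamma_n-o_P(1)$. At any point of it with $\sigma\le2$, Lemma~\ref{lem-shape}(a) with $\xi\uparrow1$ gives
\[
\sigma_*^\theta-\sigma_*\le m-|a|-\sigma+o_P(1)\le\sigma^\theta-\sigma+o_P(1).
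\]
This forces $\sigma\to\sigma_*$, $m\to\sigma_*^\theta$ and $a\to0$. By continuity, $\sigma$ never reaches 2 on the segment, so these limits hold at the solution. Hence $(m\pm a)/s=\{1+o_P(1)\}t/\theta$, which proves (b).

(c) Use Lemma~\ref{lem-unif}(b) with $\lambda=n^{-1/4}$ in place of $\tau$. Whp the objective equals
\[
\{1+o(1)\}\{(1-m)^2+a^2+s^2+\lambda J(b)\}
\]
uniformly in $(a,b)$. At $(0,b^\lambda)$ the second factor is $1/F(\lambda)$. The minimizer therefore has $m\to1$, $a\to0$ and $s^2\le\{1+o(1)\}/F(\lambda)$. Its error is at most $\exp\{-F(\lambda)/3\}$, and $F(n^{-1/4})=n^{(1-\theta)/4+o(1)}$.
\end{proof}

\subsection*{A.5: Proof of Theorem~\ref{th-q}}

\emph{Part (c).} The function $\Gamma_\kappa$ is strictly concave, being an attained minimum of strictly concave functions. It vanishes at 0 and 1 and increases on $[0,\sigma_*]$. Thus $\sigma_*\le\sigma_\kappa<1$, which gives the bounds on $E$. We have $\Gamma_\kappa(\sigma)\le\sigma^\theta$, with convergence as $\kappa\to0$ for each $\sigma<1$. Hence $\sigma_\kappa\to1$ as $\kappa\to0$.

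The condition $\kappa\ge\kappa_*$ says exactly that $\xi=1$ attains the minimum in $\Gamma_\kappa(\sigma_*)$. In that case $\Gamma_\kappa(\sigma)\le e^{1/\kappa}(\sigma^\theta-\sigma)\le\Gamma_\kappa(\sigma_*)$ for all $\sigma$. Otherwise the minimizing values of $\xi$ are bounded away from 1. The right derivative of $\Gamma_\kappa$ at $\sigma_*$ is the minimum of $e^{\xi^2/\kappa}(1-\xi)$ over these values, so it is positive and $\sigma_\kappa>\sigma_*$. The ratio defining $\kappa_*$ tends to $2(1-\theta)/\theta$ as $\xi\uparrow1$, so $\kappa_*$ is finite.

\medskip\noindent
\emph{Part (a).} The upper bound follows from Theorem~\ref{th-dwd}. Suppose that a solution with $q\le q_n$ has $R\le n^{-1-\eps}$. After rescaling, it minimizes some $L_\delta$ and has $\sigma\le\sigma_1<1$. Fix $\sigma_0\in(\sigma_1,1)$ and $v_0\in(\sigma_1^\theta,\sigma_0^\theta)$. By convexity and Lemma~\ref{lem-shape},
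\begin{equation}\label{eq-jensen}
L_\delta(a,b)\ge\ell_\delta(v_0)+|\ell_\delta'(v_0)|\{v_0-\sigma_1^\theta-o(1)\}.
\end{equation}
There are constants $\eps_1>0$ and $v_1\in(0,v_0)$ such that whp all margins of $(0,b[\sigma_0])$ exceed $v_1$, and at most a fraction $n^{-\eps_1}$ of them are below $v_0$. Since $|\ell_\delta'(v_1)|\le(v_0/v_1)^{q+1}|\ell_\delta'(v_0)|$,
\[
L_\delta(0,b[\sigma_0])\le\ell_\delta(v_0)+n^{-\eps_1}(v_0/v_1)^{q_n+1}|\ell_\delta'(v_0)| .
\]
As $q_n=o(\log n)$, this contradicts \eqref{eq-jensen}, simultaneously for all $q\le q_n$ and $\delta>0$.

\medskip\noindent
\emph{Part (b).} Write $q=q_n$ and define
\[
\Omega_\delta(m,\sigma)=\min_{0\le\xi\le1}e^{\xi^2/\kappa}\max(\delta,m-\xi\sigma).
\]
We have $\ell_\delta(v)\ge\max(\delta,v)^{-q}$ for all $v$, and $\ell_\delta(v)\le(q+1)\max(\delta,v)^{-q}$ for $v\ge0$. Also $n^{\xi^2/q}\to e^{\xi^2/\kappa}$. Group the margins according to a fine finite grid of values of $\xi$, and use the counts in Lemma~\ref{lem-shape}(a) and (b). This gives, uniformly in $0<\delta\le1$ and on $\{J\le J_n,\ \sigma\le2\}$,
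\begin{equation}\label{eq-ld}
\begin{split}
L_\delta(a,b)^{-1/q}&\le\Omega_\delta(m-|a|,\sigma)+o_P(1),\\
L_\delta(0,b[\sigma_\kappa])^{-1/q}&\ge\Omega_\delta(\sigma_\kappa^\theta,\sigma_\kappa)-o_P(1).
\end{split}
\end{equation}

We first prove that the rate is attained. Whp the sample is separable, so all margins tend to infinity as $\lambda\downarrow0$. Then $J(\hat b)\to\infty$, and we can choose $\lambda$ so that $\delta\le1/n$. On the segment from $(0,b[\sigma_\kappa])$ to the rescaled solution, $L_\delta\le L_\delta(0,b[\sigma_\kappa])$. At points of the segment with $\sigma\le2$, \eqref{eq-ld} and Lemma~\ref{lem-shape}(a) give
\[
\Omega_0(m-|a|,\sigma)\ge\Gamma_\kappa(\sigma_\kappa)-o_P(1),\qquad m\le\sigma^\theta+o(1).
\]
Now $\Omega_0(\sigma^\theta,\sigma)=\Gamma_\kappa(\sigma)_+$, and $\Omega_0$ has slope at least one in its first argument wherever it is positive. Hence $\sigma\to\sigma_\kappa$, $m\to\sigma_\kappa^\theta$ and $a\to0$. By continuity these limits hold at the solution, and its error is $n^{-E(\kappa)+o_P(1)}$.

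Conversely, suppose that a solution has $R\le n^{-E(\kappa)-\eps}$. After rescaling, $\sigma\le\sigma_1<\sigma_\kappa$. Fix $v_0\in(\sigma_1^\theta,\sigma_\kappa^\theta)$. If $\delta\ge v_0$, then $|\ell_\delta'(v_0)|$ is the Lipschitz constant of $\ell_\delta$. Thus $L_\delta(0,b[\sigma_\kappa])\le\ell_\delta(v_0)+o_P(1)|\ell_\delta'(v_0)|$, which contradicts \eqref{eq-jensen}. If $\delta\le v_0$, then \eqref{eq-ld} and compactness give a contradiction once we show that
\begin{equation}\label{eq-strict}
\Omega_\delta(\sigma^\theta,\sigma)<\Omega_\delta(\sigma_\kappa^\theta,\sigma_\kappa)\qquad(0\le\delta\le v_0,\ 0\le\sigma\le\sigma_1).
\end{equation}

Put $\Lambda(\xi)=\sigma^\theta-\xi\sigma$ and $\Lambda_\kappa(\xi)=\sigma_\kappa^\theta-\xi\sigma_\kappa$, and let $\xi_1$ attain the minimum in $\Gamma_\kappa(\sigma)$. Since $\Gamma_\kappa(\sigma)<\Gamma_\kappa(\sigma_\kappa)$, we have $\Lambda(\xi_1)<\Lambda_\kappa(\xi_1)$. The same holds at zero, so $\Lambda<\Lambda_\kappa$ on $[0,\xi_1]$. If $\Lambda(\xi_1)\ge\delta$, then
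\[
\Omega_\delta(\sigma^\theta,\sigma)=\Gamma_\kappa(\sigma)<\Gamma_\kappa(\sigma_\kappa)\le\Omega_\delta(\sigma_\kappa^\theta,\sigma_\kappa).
\]
Otherwise $\delta>0$, and we let $\xi_2\le\xi_1$ be the first point at which $\Lambda\le\delta$. On $[0,\xi_2]$ we have $\Lambda_\kappa>\max(\delta,\Lambda)$; when $\xi_2=0$, this uses $\delta<\sigma_\kappa^\theta$. For $\xi>\xi_2$ we have $e^{\xi^2/\kappa}\delta>e^{\xi_2^2/\kappa}\delta\ge\Omega_\delta(\sigma^\theta,\sigma)$. The function minimized in $\Omega_\delta(\sigma_\kappa^\theta,\sigma_\kappa)$ therefore exceeds $\Omega_\delta(\sigma^\theta,\sigma)$ at every $\xi\in[0,1]$. This proves \eqref{eq-strict}. \qed

\end{document}
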